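# Instance-Optimal Distribution-Free Prediction of Counterfactual Outcomes and Treatment Effects Under Runtime Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counterfactual prediction models are often trained with confounders that are unavailable when predictions are made. Debiased prediction intervals for this setting, known as runtime confounding, have three limitations: they are valid only asymptotically, they need consistent nuisance estimates, and they allow no outcome shift through the missing confounders. We determine what can be achieved without these limitations. The runtime covariates and the outcome take finitely many values, and the confounders may take any number of values. We give one procedure that covers counterfactual outcomes or individual treatment effects in finite samples, with unknown propensity scores and a bounded hidden shift. At every distribution with overlap, its sets are within any fixed tolerance of the shortest valid sets obtainable from a constant fraction of the data. The competitor may be designed with knowledge of the distribution, up to the names of the confounder values. With $N$ observations and $N^\beta$ equally likely confounder values, we compute the limiting optimal size exactly. It is a step function of $\beta$, with steps at $3/2,4/3,5/4,\dots$.

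## 1 Introduction

A tool that supports treatment decisions should report how uncertain its predictions are. Conformal prediction does this for counterfactual outcomes, with finite-sample coverage when the propensity score is known (Tibshirani et al., 2019; Lei and Candès, 2021).

In many applications, training records are much richer than the information available at the point of care. Some confounders are then measured in the source population but not in the target population. Coston et al. (2020) call this *runtime confounding*. Barnatchez et al. (2026) constructed prediction intervals for this setting, with coverage error governed by products of nuisance estimation errors.

Their paper leaves three questions open. It sets finite-sample coverage aside as generally unattainable. It asks for a sensitivity analysis when the shared covariates do not explain the difference between the populations. And it defers intervals for individual treatment effects (ITEs). Each question asks how much the source data can certify about confounders that will not be seen again. The answer is not determined by how well the nuisance functions can be learned, because a runtime prediction never evaluates them at the missing confounders.

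**Contributions.** We answer the three questions together for discrete data, with no bound on the number of confounder values.

1. We give a procedure that is valid in finite samples and optimal at each individual distribution, up to a fixed tolerance and a constant factor in sample size (Theorem 2). The comparison is with all valid procedures that use the confounders through a given finite summary and through exact matches. The constant depends on neither the sample size nor the number of confounder values. The same construction gives instance-optimal confidence intervals for average effects (Corollary 3).
2. We compute the limiting optimal size when the number of confounder values is a power of the sample size, and find infinitely many phase transitions (Theorem 4).
3. For randomized trials without hidden shift, we remove the restriction on competitors. A suitably learned summary lets our procedure match any valid procedure, at the cost of squaring the sample size (Theorem 5).

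**Related work.** With continuous covariates and unknown propensity scores, distribution-free prediction sets are uninformative (Yang et al., 2024; Tao et al., 2026). With known weights, Feldman and Romano (2024) treat covariates available only in training, and Li (2026) studies optimal sets. Lee and Barber (2021) show that repeated covariate values permit distribution-free inference on a regression function. Our identification formula combines coupling bounds for ITEs (Fan and Park, 2010) with worst-case conditional shifts (Subbaswamy et al., 2021). Jin et al. (2023) give a conformal sensitivity analysis for confounders that are never observed.

For average effects with a $K$-valued confounder, Zeng et al. (2024) prove a minimax lower bound that Tan and Syrgkanis (2026) match: uniformly consistent estimation is possible exactly when $K=o(N\log N)$. These results concern the worst distribution on $K$ values. Ours concerns each distribution separately, and remains informative far beyond that threshold.

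Our tools come from the study of symmetric properties of distributions. Moment matching and the exchange of rare values are due to Raskhodnikova et al. (2009) and Valiant (2011). Valiant and Valiant (2017) fit expected fingerprints, as we do. Universal methods are known to be nearly optimal in the worst case (Valiant, 2011; Acharya et al., 2017), and Valiant and Valiant (2016) obtain instance-optimal point estimates of a distribution. We know of no earlier constant-factor instance optimality for distribution-free inference on general symmetric functionals. The new ingredient is Lemma 7, which exchanges rare values without a sharp boundary between rare and frequent.

## 2 Problem Setting and Background

We observe $N$ independent source units $(X,A,Y)$, with covariates $X=(V,U)$, treatment $A$ and outcome $Y$. We also observe $V$ alone for $N_0$ independent target units. Let $S=1$ indicate the source, and let $Q$ be the target law of $V$.

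The variables $V,A,Y$ take values in finite sets $\mathcal V,\mathcal A,\mathcal Y$. The runtime confounder $U$ takes countably many values. We call each value of $X$ a *level*.

The analyst may supply a finitely valued summary $B=b(X)$ that includes $V$. An example is $V$ together with rounded predictions from nuisance models fitted on separate data. Write $Z=(B,A,Y)\in\mathcal Z$. A *source population* is a countable list $P=\{(p_x,s_x)\}$, where $p_x>0$ is the probability of level $x$ and $s_x$ is the law of $Z$ given $X=x$. Each such *local law* $s$ determines a value $v(s)$ of $V$ and propensity scores $g_a(s)=s(A=a)$. We write $P(v)$ for the source probability of $v$.

**Objective:** We predict $T=\tau\{(Y(a))_{a\in\mathcal A}\}\in\mathcal T$ for a new target unit, where $\tau$ is a given function. The main cases are $T=Y(a)$ and $T=Y(1)-Y(0)$. A procedure returns possibly randomized sets $\hat C(v)\subseteq\mathcal T$. It is *valid* if

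$$\mathbb P(T\in\hat C(V)\mid S=0)\ge1-\alpha$$

in every model satisfying the assumptions below. Its *size* is $\mathbb E|\hat C(V)|/|\mathcal T|$, with $V\sim Q$.

### 2.1 Assumptions

**A1 (Consistency and unconfoundedness).** $Y=Y(A)$, and $Y(a)\perp A\mid X,S=1$ for each $a$.

**A2 (Exchangeability given all covariates).** $Y(a)\perp S\mid X$ for each $a$.

**A3 (Bounded hidden shift).** For a given $\Gamma\ge1$, every $x$ and every $v$ with $P(v)>0$,

$$\mathbb P(X=x\mid V=v,S=0)\le\Gamma\,\mathbb P(X=x\mid V=v,S=1).$$

**A4 (Design knowledge).** Every $s_x$ lies in a given closed set $\mathcal M$ of local laws.

When $\Gamma=1$, A2 and A3 are the conditions by which Barnatchez et al. (2026, Appendix F) justify $Y(a)\perp S\mid V$. Larger values of $\Gamma$ give a sensitivity analysis.

The set $\mathcal M$ may encode known propensity scores or a lower bound on them. It may also contain all local laws, in which case not even positivity is assumed. All populations below satisfy A4, except the empirical one.

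## 3 Symmetric Procedures and the Benchmark

Each observed level has a count vector $\mathbf j\in\mathbb N^{\mathcal Z}\setminus\{0\}$, recording how often each value of $Z$ occurred at that level. Let $|\mathbf j|$ be its total. The *fingerprint* $F_{\mathbf j}$ is the number of levels with count vector $\mathbf j$.

A procedure is *symmetric* if it uses the source data only through the fingerprint. It sees every summary, treatment and outcome, and it sees which units match exactly. It does not see the names of the levels. This class includes exact matching and stratification. It also includes weighted or debiased conformal prediction whose fitted nuisance values are part of $B$.

Our benchmark is

$$L_n(P,Q)=\inf_{\tilde C}\ \mathrm{size}(\tilde C;P,Q).$$

The infimum is over symmetric procedures that use $n$ source units and are valid for all source populations, with target law $Q$. It is taken separately at each $(P,Q)$. The competitor may therefore be built for the true distribution, provided that it remains valid when the source population is different.

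## 4 Methods

### 4.1 Identification

Coverage and size depend on a procedure only through its *inclusion function* $c(v,t)=\mathbb P(t\in\hat C(v))$. Its size is

$$|c|_Q=|\mathcal T|^{-1}\sum_{v,t}Q(v)c(v,t).$$

Let $\mathcal C$ be the polytope of possible inclusion functions. One may allow all sets or only intervals; we need only that the constant function $\mathbf 1$ lies in $\mathcal C$.

The *spectrum* of $P$ is the distribution of its local laws, $\pi_P=\sum_xp_x\delta_{s_x}$. For a local law $s$, let

$$\phi_c(s)=\min_\gamma\sum_{\mathbf y}\gamma(\mathbf y)\,c(v(s),\tau(\mathbf y)),$$

where $\gamma$ ranges over laws on $\mathcal Y^{\mathcal A}$ with $g_a(s)\gamma(y_a=y)=s(A=a,Y=y)$ for all $a,y$.

For a finite measure $\pi$ on $\mathcal M$, let $\pi(v)$ be the mass of $\{s:v(s)=v\}$, and define

$$\Phi_{c,v}(\pi)=\max_{0\le u\le1}\frac1{\pi(v)}\int_{v(s)=v}\big[u-\Gamma(u-\phi_c(s))_+\big]\,d\pi(s),\qquad \Phi_c(\pi,Q)=\sum_vQ(v)\Phi_{c,v}(\pi).$$

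If $\pi(v)=0$, set $\Phi_{c,v}(\pi)=\min_tc(v,t)$.

**Proposition 1.** *Among models that satisfy A1–A4 and generate $(P,Q)$, the smallest coverage of $c$ is $\Phi_c(\pi_P,Q)$.*

As a function of $c$, $\Phi_c$ is concave, nondecreasing and 1-Lipschitz in the supremum norm. It also satisfies

$$\Phi_{(1-\zeta)c+\zeta\mathbf 1}=(1-\zeta)\Phi_c+\zeta,\qquad 0\le\zeta\le1. \tag{1}$$

### 4.2 Proposed Procedure

We build a confidence set of populations and return the shortest prediction set that is valid for all of them. Fix a tolerance $0<\varepsilon\le\alpha/6$, and put

$$k=\max\{|\mathcal Z|,|\mathcal V||\mathcal T|\},\qquad R=\frac k{\varepsilon^3},\qquad r=\frac{\varepsilon^7N}{25k^2},\qquad \theta_x=e^{-(R-1)rp_x}.$$

The weight $\theta_x$ measures how rare level $x$ is. We use three features of a population:

$$\bar s(P)=\sum_xp_xs_x,\qquad h(P)=\sum_x(1-\theta_x)p_x\delta_{s_x},\qquad M_{\mathbf j}(P)=\sum_x\theta_x\,e^{-rp_x}\frac{(rp_xs_x)^{\mathbf j}}{\mathbf j!}.$$

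The first is the law of $Z$. The second is the frequent part of the spectrum. The third describes the rare levels, and equals $R^{-|\mathbf j|}\mathbb EF_{\mathbf j}$ for a sample of Poisson$(Rr)$ size.

For a signed measure $\sigma$ on local laws, $\|\sigma\|_{\rm BL}$ is the supremum of $\int f\,d\sigma$ over functions $f$ that are bounded by 1 and 1-Lipschitz in $\ell_1$.

> **Algorithm 1**
>
> **Input:** Samples of sizes $N,N_0\ge k/\varepsilon^4$, and $\alpha,\Gamma,\mathcal M,\varepsilon$.
>
> **Output:** Prediction sets $\hat C(v)$.
>
> 1. Compute the empirical source population $\hat P$ and the empirical target law $\hat Q$.
> 2. Draw $N_1\sim\text{Poisson}(Rr)$. If $N_1>N$, return $\mathcal T$. Otherwise let $F$ be the fingerprint of a random source subsample of size $N_1$.
> 3. Let $\mathcal S$ be the set of populations $P^\circ$ with
> $$\|\bar s(P^\circ)-\bar s(\hat P)\|_1\le\varepsilon,\qquad\|h(P^\circ)-h(\hat P)\|_{\rm BL}\le\varepsilon,\qquad\sum_{\mathbf j}\Big(\sqrt{M_{\mathbf j}(P^\circ)}-\sqrt{R^{-|\mathbf j|}F_{\mathbf j}}\Big)^2\le\varepsilon^2.$$
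> 4. Let $\hat c$ minimize $|c|_{\hat Q}$ over $c\in\mathcal C$, subject to $\Phi_c(\pi_{P^\circ},\hat Q)\ge1-\alpha+6\varepsilon$ for all $P^\circ\in\mathcal S$.
> 5. Return random sets with inclusion function $\hat c$.

### 4.3 Coverage and Size Properties

To measure lack of overlap, draw $V\sim Q$ and then draw $X$ from its source law given $V$. Let $\nu_\eta(P,Q)$ be the probability that $P(V)<\eta Q(V)$ or $\min_ag_a(s_X)<\eta$. It is zero under strict overlap at level $\eta$. Throughout, $C$ denotes an absolute constant that may change between lines.

**Theorem 2.** *Algorithm 1 is valid. Moreover, for every $(P,Q)$, every $\eta\in(0,1]$ and every integer $1\le n\le\varepsilon^8N/(25k^2)$,*

$$\mathrm{size}(\hat C;P,Q)\le L_n(P,Q)+\frac\Gamma\alpha\Big\{\frac{C\varepsilon}{\eta^2}+\nu_\eta(P,Q)\Big\}.$$

Neither the sample-size factor nor the constant $C$ involves the number of levels or their probabilities.

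The factor matters at only a bounded number of scales. Let $D=\lceil\log_2(25k^2/\varepsilon^8)\rceil$. Since $L_n$ is nonincreasing and lies in $[0,1]$, we have $\sum_{i\ge D}(L_{2^{i-D}}-L_{2^i})\le D$. So for all but $D/\delta$ of the sample sizes $N=2^i\ge2^D$, Theorem 2 holds with $L_N+\delta$ in place of $L_n$.

The proof shows that every valid competitor must protect against the same candidates as Algorithm 1. Given $P^\circ\in\mathcal S$, we splice the rare levels of $P^\circ$ onto the frequent levels of $P$. The resulting population needs nearly the same prediction set as $P^\circ$. Yet $n$ observations cannot distinguish it from $P$.

The same argument applies to estimation. Let $\psi(P)=\int f\,d\pi_P$, where $f$ is bounded by 1 and 1-Lipschitz on $\mathcal M$. After rescaling, this includes the source average treatment effect when $\mathcal M$ imposes overlap. Let $\hat I$ be the convex hull of $\psi(\mathcal S)$, or $[-1,1]$ if $N_1>N$.

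**Corollary 3.** *Let $\alpha\le1/4$ and let $n$ be as in Theorem 2. Then $\hat I$ covers $\psi(P)$ with probability at least $1-\alpha$ for every $P$. If a symmetric interval $\tilde I$ based on $n$ units has the same guarantee, then at every $P$,*

$$\mathbb E\,\mathrm{length}(\hat I)\le\frac{\mathbb E\,\mathrm{length}(\tilde I)}{1-2\alpha}+C\varepsilon .$$

### 4.4 Phase Transitions

Fix $Q$ and a probability measure $\pi$ on $\mathcal M$. Let $P_K$ have $K$ equally likely levels, with local laws drawn independently from $\pi$. Let $\mathcal P_m$ be the set of probability measures on $\mathcal M$ that share all moments of degree at most $m$ with $\pi$, and let $\mathcal P_\infty=\{\pi\}$. Define

$$L^{(m)}=\min\big\{|c|_Q:\ c\in\mathcal C,\ \ \Phi_c(\pi',Q)\ge1-\alpha\text{ for all }\pi'\in\mathcal P_m\big\}.$$

Thus $L^{(\infty)}$ is the size attained by an oracle that knows the spectrum. At the other extreme, $L^{(1)}$ uses only the law of $(B,A,Y)$.

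**Theorem 4.** *Let $K=\lfloor N^\beta\rfloor$. As $N\to\infty$, in probability,*

$$L_N(P_K,Q)\to\begin{cases}L^{(\infty)},&0<\beta\le1,\\ L^{(m)},&1+\frac1m<\beta<1+\frac1{m-1},\quad m=3,4,\dots,\\ L^{(1)},&\beta>3/2.\end{cases}$$

*The size of Algorithm 1, with $\varepsilon=1/\log N$ and $N_0=N$, has the same limit.*

When $\beta>1$, most levels are never observed and most observed levels appear once. The limit is set by the largest exactly matched groups in the sample. Groups of size $m$ occur when $N^m/K^{m-1}\to\infty$, and they reveal moments of degree $m$.

There is no step at $L^{(2)}$. For $3/2<\beta<2$, matched pairs are plentiful, but they could all come from a negligible part of the population. Triples are needed to rule this out, as in generalized uniformity testing (Batu and Canonne, 2017).

### 4.5 Procedures Without Symmetry

A procedure might exploit structure in $X$ that the summary misses. In a randomized trial, any such gain can be recovered by learning a better summary.

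**Theorem 5.** *Fix a countable covariate space and $Q$. Let $\Gamma=1$, and let $\mathcal M$ specify only that the propensity scores equal known functions $g_a(v)\ge\eta$. There are constants $n_*$ and $k_*$, depending only on $\varepsilon,|\mathcal V|,|\mathcal A|,|\mathcal Y|$, with the following property.*

*Let $\tilde C$ be any valid procedure, symmetric or not, that uses $n\ge n_*$ source units. Then some learner maps $n^2\log|\mathcal Y|/\varepsilon^2$ source units to a summary with at most $k_*$ values, such that Algorithm 1, run with this summary on fresh data, satisfies*

$$\mathrm{size}(\hat C;P,Q)\le\mathrm{size}(\tilde C;P,Q)+\frac{C\varepsilon}{\alpha\eta^2}$$

*at every $P$ with $P(v)\ge\eta Q(v)$ for all $v$.*

The proof uses the entropy argument behind correlation rounding (Raghavendra and Tan, 2012). It is related to learning by refutation (Kothari and Livni, 2018) and to outcome indistinguishability (Dwork et al., 2021).

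## 5 Examples

We evaluate Theorem 4 for each of the three opening questions. Treatment is binary, $B$ is constant and $\mathcal Y=\{1,\dots,J\}$.

### 5.1 Unknown Propensity Scores

Let $T=Y(1)$ and $\Gamma=1$, and let $\mathcal M$ be unrestricted. Suppose that all outcomes equal $y_0$ and that propensity scores are uniform on $[0,1]$.

The only threat to coverage is a part of the population that is never treated. Its largest possible mass in $\mathcal P_m$ is the endpoint weight of the Gauss–Radau rule for even $m$, or of the Gauss–Lobatto rule for odd $m$ (Karlin and Studden, 1966). This weight is

$$d_m=1/\lfloor(m+2)^2/4\rfloor .$$

The coverage constraint is therefore $(1-d_m)c(y_0)+d_m\min_yc(y)\ge1-\alpha$. An optimal set contains $y_0$ with probability $\min\{1,(1-\alpha)/(1-d_m)\}$, and each other value with probability $(1-\alpha/d_m)_+$. Its size strictly decreases in $m$, so every step in Theorem 4 occurs. For $\alpha=0.1$:

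| $\beta$ | below $5/4$ | $(5/4,4/3)$ | $(4/3,3/2)$ | above $3/2$ |
|---|---|---|---|---|
| Inclusion probability of each $y\ne y_0$ | 0 | 0.1 | 0.4 | 0.8 |

### 5.2 Individual Treatment Effects

Let $T=Y(1)-Y(0)$ in a trial with $g_a=1/2$ and $\Gamma=1$. Suppose that both potential outcomes equal a level-specific value, uniformly distributed over levels.

Second moments determine $\pi$. So for $\beta<3/2$, the single point $\{0\}$ suffices in the limit, although $U$ is unavailable at runtime.

For $\beta>3/2$, every coupling of two uniform outcomes must be covered. Cyclic shifts force $\max\{c(t),c(t-J)\}\ge1-\alpha$ for $0<t<J$, and $c(0)\ge1-\alpha$. The set must then contain at least $(1-\alpha)J$ values on average.

### 5.3 Hidden Shift

Let $T=Y(1)$ in the same trial design, with any $\Gamma$. Suppose that the outcome law does not depend on the level.

For $\beta<3/2$, the data certify this fact, and protection against hidden shift costs nothing in the limit. For $\beta>3/2$, the level might determine the outcome. A nonrandomized set then needs source coverage $1-\alpha/\Gamma$, as in the conditional coverage bound of Barber et al. (2021).

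## 6 Discussion

With discrete data, one procedure handles finite-sample coverage, hidden shift and individual treatment effects under runtime confounding. It is nearly optimal at each distribution among symmetric procedures. It can certify short prediction sets even when the sample contains a vanishing fraction of the confounder values.

The results have limits. The runtime covariates, summary and outcome are finitely valued, and the sample-size factor grows with their number of values. That factor is large, and we have not optimized it. Step 4 of Algorithm 1 is a convex program with infinitely many constraints, for which we give no efficient implementation. Theorem 4 omits the boundary exponents, and Theorem 5 is nonconstructive and restricted to trials. Extending instance optimality from exact to approximate matches under smoothness assumptions remains open.

## Appendix A: Proofs

*Sampling at rate $r$* means that the count of $z$ at level $x$ is Poisson$(rp_xs_x(z))$, independently over $(x,z)$. This is defined for populations of any finite total mass. We write $\mathrm{Poi}(\mu)$ for a vector of independent Poisson variables with mean $\mu$.

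We use the elementary bound

$$\|p\delta_s-p'\delta_{s'}\|_{\rm BL}\le|p-p'|+p\|s-s'\|_1\le3\|ps-p's'\|_1. \tag{2}$$

Bounded Lipschitz functions on $\mathcal M$ extend to all local laws with the same bounds. Local laws with different values of $v$ are at $\ell_1$ distance 2.

### A.1 Lemmas

The first lemma is a variant of a bound of Roos (1999). We prove it by the method of Zacharovas and Hwang (2010).

**Lemma 6.** *Let $W=\Pi+\sum_xW_x$ have independent summands and summable mean $\mu$. Suppose $\Pi$ has independent Poisson coordinates, and $W_x$ equals the unit vector $e_{\mathbf j}$ with probability $q_{x\mathbf j}$ and is otherwise zero. For any summable $\bar\mu\ge0$, with $0/0=0$,*

$$\mathrm{TV}(W,\mathrm{Poi}(\bar\mu))\le2\sqrt{\Delta_1+\Delta_2},\qquad\Delta_1=\sum_{\mathbf j}\frac{\sum_xq_{x\mathbf j}^2}{\bar\mu_{\mathbf j}},\qquad\Delta_2=\sum_{\mathbf j}\frac{(\mu_{\mathbf j}-\bar\mu_{\mathbf j})^2}{\bar\mu_{\mathbf j}}.$$

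*Proof.* Assume $\Delta_1+\Delta_2<1/4$, since otherwise the bound is trivial. It suffices to treat finitely many coordinates, all with $\bar\mu_{\mathbf j}>0$. For complex $w$, let

$$G(w)=\mathbb E\prod_{\mathbf j}(1+w_{\mathbf j})^{W_{\mathbf j}}e^{-\bar\mu_{\mathbf j}w_{\mathbf j}}=e^{(\mu-\bar\mu)\cdot w}\prod_x(1+q_x\cdot w)e^{-q_x\cdot w}.$$

Expand $G$ in the monomials $\prod_{\mathbf j}(\sqrt{\bar\mu_{\mathbf j}}\,w_{\mathbf j})^{i_{\mathbf j}}/\sqrt{i_{\mathbf j}!}$. The coefficients are the expectations at $W$ of the orthonormal Charlier polynomials of $\mathrm{Poi}(\bar\mu)$. These monomials are orthonormal when the $w_{\mathbf j}$ are independent circular complex Gaussians with $\mathbb E|w_{\mathbf j}|^2=1/\bar\mu_{\mathbf j}$. Parseval's identity gives

$$1+\chi^2(W\,\|\,\mathrm{Poi}(\bar\mu))=\mathbb E|G(w)|^2$$

whenever the right side is finite. Indeed, the $L^2$ function with these coefficients defines a measure with the same generating function as $W$, so it is the density of $W$.

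Now use $|(1+y)e^{-y}|^2\le e^{|y|^2}$ and Cauchy–Schwarz:

$$\mathbb E|G|^2\le\Big(\mathbb Ee^{2\sum_x|q_x\cdot w|^2}\Big)^{1/2}\Big(\mathbb Ee^{4\,\mathrm{Re}\,(\mu-\bar\mu)\cdot w}\Big)^{1/2}\le(1-2\Delta_1)^{-1/2}e^{2\Delta_2}\le e^{2(\Delta_1+\Delta_2)}.$$

The middle step holds because, in standardized coordinates, the quadratic form has nonnegative eigenvalues with sum $\Delta_1$. Hence $\chi^2\le3(\Delta_1+\Delta_2)$, and $\mathrm{TV}\le\sqrt{\chi^2}/2$. ∎

**Lemma 7 (Splicing).** *Let $P$ and $P^\circ$ be populations. Form a random population $P'$ by deleting each level $x$ of $P$ with probability $\theta_x$, and adding Poisson$(\theta_x^\circ)$ copies of each level $x$ of $P^\circ$, all independently. Let $F$ and $F'$ be the fingerprints of $P$ and $P'$ at rate $r$, where the law of $F'$ is averaged over $P'$. Then*

$$\mathrm{TV}(F,F')\le16\sqrt{k/R}+\big\|\sqrt{M(P)}-\sqrt{M(P^\circ)}\big\|_2 .$$

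*Proof.* Put $\lambda_x=rp_x$. Level $x$ produces count vector $\mathbf j$ with probability

$$q_{x\mathbf j}=e^{-\lambda_x}\frac{(\lambda_xs_x)^{\mathbf j}}{\mathbf j!}\le e^{-\lambda_x}\frac{\lambda_x^{|\mathbf j|}}{|\mathbf j|!},$$

and these probabilities sum to $1-e^{-\lambda_x}$ over $\mathbf j\neq0$.

The added copies contribute an independent $\mathrm{Poi}(M(P^\circ))$ vector to $F'$. Its Hellinger affinity with $\Pi\sim\mathrm{Poi}(M(P))$ is $\exp\{-\|\sqrt{M(P)}-\sqrt{M(P^\circ)}\|_2^2/2\}$. Replacing it by $\Pi$ therefore costs at most the second term of the bound.

Assign each level of $P$ independently to one of three states:

| State | Probability | Chance of producing $\mathbf j$ |
|---|---|---|
| 1 (deleted) | $\theta_x$ | $q_{x\mathbf j}$ |
| 2 | $(1-\theta_x)e^{-\lambda_x}$ | $\sqrt{\thetheta_x}\,q_{x\mathbf j}$ |
| 3 | $(1-\theta_x)(1-e^{-\lambda_x})$ | $q_{x\mathbf j}(1-\sqrt{\theta_x}\,e^{-\lambda_x})/(1-e^{-\lambda_x})$ |

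That is, in state 2 the probabilities $q_{x\mathbf j}$ are multiplied by $\sqrt{\theta_x}$. In each row the chances sum to at most one over $\mathbf j$. Given that a level is not deleted, they average to $q_{x\mathbf j}$.

Let $F^{(i)}$ be the contribution of state $i$. We must compare $F^{(1)}+F^{(2)}+F^{(3)}$ with $\Pi+F^{(2)}+F^{(3)}$. Condition on the states and discard the common independent summand $F^{(3)}$.

Let $\xi_x$ equal $1,\sqrt{\theta_x},0$ in states $1,2,3$, and put $\bar\mu_{\mathbf j}=\sum_x(\mathbb E\xi_x)q_{x\mathbf j}$. Apply Lemma 6, with this same $\bar\mu$, to $F^{(1)}+F^{(2)}$ and to $\Pi+F^{(2)}$.

In both cases the conditional mean has expectation $\bar\mu$, and its $\mathbf j$th coordinate has variance at most $\sum_x(\mathbb E\xi_x^2)q_{x\mathbf j}^2$. So in both cases

$$\mathbb E(\Delta_1+\Delta_2)\le2\sum_{\mathbf j}\frac{\sum_x(\mathbb E\xi_x^2)q_{x\mathbf j}^2}{\sum_x(\mathbb E\xi_x)q_{x\mathbf j}}\le2\sum_{\mathbf j}\sup_x\frac{\mathbb E\xi_x^2}{\mathbb E\xi_x}\,q_{x\mathbf j}.$$

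We have $\mathbb E\xi_x^2\le2\theta_x$ and $\mathbb E\xi_x\ge\sqrt{\theta_x}\,e^{-\lambda_x}$. With $j=|\mathbf j|$, the supremum is thus at most

$$2\sup_{\lambda>0}e^{-(R-1)\lambda/2}\frac{\lambda^j}{j!}\le2\Big(\frac2{R-1}\Big)^j .$$

At most $k^j$ count vectors have total $j$, and $R\ge4k+2$. Hence

$$\mathbb E(\Delta_1+\Delta_2)\le\frac{8k}{R-1-2k}\le\frac{16k}R.$$

Each of the two conditional laws is, on average, within $8\sqrt{k/R}$ of $\mathrm{Poi}(\bar\mu)$. The triangle inequality and convexity of total variation finish the proof. ∎

Call $P^\circ$ a *neighbor* of $P$ if each of

$$\|\bar s(P^\circ)-\bar s(P)\|_1,\qquad\|h(P^\circ)-h(P)\|_{\rm BL},\qquad\big\|\sqrt{M(P^\circ)}-\sqrt{M(P)}\big\|_2$$

is at most $2\varepsilon$. If $P\in\mathcal S$, every member of $\mathcal S$ is a neighbor. For the analysis, when $N_1>N$ we complete the subsample with extra draws, so that $\mathcal S$ is always defined.

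**Lemma 8.** *(a) The event $E=\{P\in\mathcal S,\ \|\hat Q-Q\|_1\le\varepsilon\}$ has probability at least $1-5\varepsilon$.*

*(b) Suppose $c\in\mathcal C$ and $\delta\ge0$ satisfy $\Phi_c(\pi_{P^\circ},Q)\ge1-\alpha-\delta$ for every neighbor $P^\circ$. Then $\mathrm{size}(\hat C;P,Q)\le|c|_Q+(\delta+15\varepsilon)/\alpha$.*

*Proof.* (a) The expected $\ell_1$ errors of $\bar s(\hat P)$ and $\hat Q$ are at most $\sqrt{k/N}\le\varepsilon^2$ and $\sqrt{k/N_0}\le\varepsilon^2$.

Each $F_{\mathbf j}$ is a sum of independent Bernoulli variables, so

$$\mathbb E\big(\sqrt{F_{\mathbf j}}-\sqrt{\mathbb EF_{\mathbf j}}\big)^2\le\mathrm{Var}(F_{\mathbf j})/\mathbb EF_{\mathbf j}\le1.$$

At $P^\circ=P$, the sum in Step 3 therefore has expectation at most $\sum_{j\ge1}(k/R)^j\le2\varepsilon^3$.

For $h$, put $\bar r=(R-1)r$, $u(p)=1-e^{-\bar rp}$ and $D_x=\|\hat p_x\hat s_x-p_xs_x\|_1$. Concavity gives $|u(\hat p_x)-u(p_x)|\le D_xu(p_x)/p_x$. By (2), level $x$ contributes an error of at most

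$$3u(p_x)D_x+(p_x+D_x)D_x\frac{u(p_x)}{p_x}\le4\sqrt{\bar rp_x}\,D_x+\bar rD_x^2 .$$

Since $\mathbb ED_x^2\le kp_x/N$, summing gives $\mathbb E\|h(\hat P)-h(P)\|_{\rm BL}\le5\sqrt{k\bar r/N}\le\varepsilon^2$. Markov's inequality, applied to the four errors, proves (a).

(b) Put $\zeta=(\delta+7\varepsilon)/(\alpha+\delta+\varepsilon)$. On $E$, equation (1) shows that $(1-\zeta)c+\zeta\mathbf 1$ is feasible in Step 4. Hence $|\hat c|_Q\le|c|_Q+\zeta+2\varepsilon$. Add $\mathbb P(E^c)\le5\varepsilon$ and $\mathbb P(N_1>N)\le\varepsilon$. ∎

**Lemma 9.** *(a) The map $\pi\mapsto\Phi_c(\pi,Q)$ is lower semicontinuous under weak convergence.*

*(b) If $\min_ag_a(s)\ge\eta$, then $\phi_c(s)\le\phi_c(s')+\|s-s'\|_1/\eta$ for every local law $s'$.*

*Proof.* (a) The constraints defining $\phi_c$ are closed in $(s,\gamma)$, and $\gamma$ ranges over a compact set. So $\phi_c$ is lower semicontinuous. Where $\pi(v)>0$, $\Phi_{c,v}$ is a supremum of lower semicontinuous functions of $\pi$. Where $\pi(v)=0$, it takes its smallest possible value.

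(b) The claim is trivial if $v(s)\ne v(s')$. Otherwise let $\gamma'$ be optimal for $s'$, with marginals $\gamma_a'$, and let $\gamma_a=s(Y=\cdot\mid A=a)$. Then

$$g_a(s)\|\gamma_a-\gamma_a'\|_1\le2\sum_y|s(A=a,Y=y)-s'(A=a,Y=y)|.$$

Thus $\sum_a\mathrm{TV}(\gamma_a,\gamma'_a)\le\|s-s'\|_1/\eta$. Change each coordinate of $\gamma'$ by a maximal coupling. This gives a law that is feasible for $s$ and lies within that total variation distance of $\gamma'$. ∎

### A.2 Proof of Proposition 1

By A1 and A2, the target law $\gamma_x$ of the potential outcomes at level $x$ satisfies the constraints defining $\phi_c(s_x)$. Every such choice is possible: use the same $\gamma_x$ in the source, independently of treatment.

Within a stratum $v$ with $P(v)>0$, A3 permits exactly the weights $0\le w_x\le\Gamma$ with conditional mean one. For any $u$,

$$w_x\phi_c(s_x)\ge w_xu-\Gamma(u-\phi_c(s_x))_+ .$$

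Equality holds when $u$ is a $1/\Gamma$ quantile of $\phi_c(s_X)$, the weight is $\Gamma$ below $u$ and zero above it, and the remaining weight is placed at $u$. This is the formula of Rockafellar and Uryasev (2000). If $P(v)=0$, the target outcomes in stratum $v$ are unrestricted. ∎

### A.3 Proof of Theorem 2

*Validity.* On $E$, Proposition 1 shows that coverage given the data is at least $1-\alpha+5\varepsilon$. By Lemma 8(a), overall coverage is at least $1-\alpha$.

*Step 1: Poissonize the competitor.* Let $\tilde C$ be a competitor in the definition of $L_n(P,Q)$. Given a sample at rate $r$, apply $\tilde C$ to $n$ randomly chosen units, or return $\mathcal T$ if there are fewer than $n$. This rule depends only on the fingerprint.

Let $c_{P'}$ be its inclusion function at a population $P'$ of any finite mass. Given the sample size, the units are independent draws from the normalized population. Hence

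$$\Phi_{c_{P'}}(\pi_{P'},Q)\ge1-\alpha . \tag{3}$$

Since $r\ge n/\varepsilon$, Chebyshev's inequality gives $|c_P|_Q\le\mathrm{size}(\tilde C;P,Q)+4\varepsilon$.

*Step 2: The splice looks like $P$.* Fix a neighbor $P^\circ$, and form $P'$ as in Lemma 7. That lemma gives

$$\|\mathbb Ec_{P'}-c_P\|_\infty\le18\varepsilon . \tag{4}$$

*Step 3: Coverage under the splice transfers to $P^\circ$.* Put $\omega_v=Q(v)/P(v)$ when $P(v)\ge\eta Q(v)>0$, and $\omega_v=0$ otherwise. For $\mathbf u\in[0,1]^{\mathcal V}$, define

$$f_{c,\mathbf u}(s)=\omega_{v(s)}\big[u_{v(s)}-\Gamma(u_{v(s)}-\phi_c(s))_+\big],\qquad\Psi_c(\pi)=\max_{\mathbf u}\int f_{c,\mathbf u}\,d\pi=\sum_v\omega_v\pi(v)\Phi_{c,v}(\pi).$$

Let $e(\pi)=\sum_v|\pi(v)-P(v)|$. Since $0\le\Phi_{c,v}\le1$,

$$\Psi_c(\pi)-\frac{e(\pi)}\eta\le\Phi_c(\pi,Q)\le\Psi_c(\pi)+\frac{e(\pi)}\eta+Q\{v:\omega_v=0\}. \tag{5}$$

The mean spectrum of the splice is

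$$\bar\pi=\mathbb E\pi_{P'}=\pi_{P^\circ}+h(P)-h(P^\circ).$$

We compare $\pi_{P'}$ with $\bar\pi$, and then $\bar\pi$ with $\pi_{P^\circ}$.

The difference $\pi_{P'}-\bar\pi$ is the centered sum of $p\delta_s$ over added levels, minus the centered sum over deleted levels. For either collection, the expected sum of squared masses has the form

$$\sum_x\theta_xp_x^2\le\frac1{(R-1)r}\le\frac{2\varepsilon^4}k . \tag{6}$$

The functions $f_{c,\mathbf u}$ include zero. They are indexed by at most $2k$ parameters in $[0,1]$, and the index map is $3\Gamma/\eta$-Lipschitz in the supremum norms. Symmetrize each sum. For the added levels, the difference of two independent Poisson processes is a process of twice the intensity with independent signs. Dudley's entropy bound and (6) then give

$$\mathbb E\sup_{c,\mathbf u}\Big|\int f_{c,\mathbf u}\,d(\pi_{P'}-\bar\pi)\Big|\le\frac{C\Gamma}\eta\sqrt k\,\sqrt{\frac{\varepsilon^4}k}=\frac{C\Gamma\varepsilon^2}\eta .$$

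Since $P^\circ$ is a neighbor, $e(\pi_{P^\circ})\le2\varepsilon$ and $e(\bar\pi)\le4\varepsilon$. By (6) and Cauchy–Schwarz, $\mathbb E\,e(\pi_{P'})\le C\varepsilon$.

For the second comparison, let

$$\phi_c^\eta(s)=\inf_{s'\in\mathcal M}\{\phi_c(s')+\|s-s'\|_1/\eta\}.$$

This function is $1/\eta$-Lipschitz and lies between 0 and $\phi_c$. By Lemma 9(b), it equals $\phi_c$ wherever $\min_ag_a\ge\eta$. Define $f^\eta$ like $f=f_{c,\mathbf u}$, with $\phi_c^\eta$ in place of $\phi_c$. Then $f^\eta\le f$, and both the supremum norm and the Lipschitz constant of $f^\eta$ are at most $\Gamma/\eta^2$. Using $h(P)\le\pi_P$,

$$\begin{aligned}\int f\,d(\bar\pi-\pi_{P^\circ})&\le\int(f-f^\eta)\,dh(P)+\int f^\eta\,d\{h(P)-h(P^\circ)\}\\&\le\Gamma\int\omega_{v(s)}\mathbb 1\{\min_ag_a(s)<\eta\}\,d\pi_P(s)+\frac{2\Gamma\varepsilon}{\eta^2}.\end{aligned}$$

The last integral and $Q\{v:\omega_v=0\}$ sum to $\nu_\eta(P,Q)$. Combining both comparisons with (5) gives

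$$\mathbb E\sup_c\big\{\Phi_c(\pi_{P'},Q)-\Phi_c(\pi_{P^\circ},Q)\big\}\le\delta_0:=\Gamma\nu_\eta(P,Q)+\frac{C\Gamma\varepsilon}{\eta^2}. \tag{7}$$

*Step 4: Conclusion.* By (4), concavity in $c$, (7) and (3), in that order,

$$\Phi_{c_P}(\pi_{P^\circ},Q)\ge\mathbb E\,\Phi_{c_{P'}}(\pi_{P^\circ},Q)-18\varepsilon\ge1-\alpha-\delta_0-18\varepsilon .$$

This holds for every neighbor, with the same function $c_P$. Apply Lemma 8(b), use the bound on $|c_P|_Q$ from Step 1, and take the infimum over $\tilde C$. ∎

### A.4 Proof of Corollary 3

Coverage follows from Lemma 8(a). Let $W$ be the diameter of $\psi$ over the neighbors of $P$. Then $\mathbb E\,\mathrm{length}(\hat I)\le W+12\varepsilon$.

Poissonize $\tilde I$ as in Step 1 above, returning $[-1,1]$ when there are too few units. At $P$, this adds at most $8\varepsilon$ to its expected length.

Fix a neighbor $P^\circ$ and its splice $P'$. By (6), $\int f\,d(\pi_{P'}-\pi_{P^\circ})$ has variance at most $4\varepsilon^4$, and its mean is at most $2\varepsilon$ in absolute value. The same holds with the constant 1 in place of $f$. So, with probability at least $1-C\varepsilon$, the normalized splice has a value of $\psi$ within $C\varepsilon$ of $\psi(P^\circ)$.

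Validity at the splice and Lemma 7 now show that, under $P$, the Poissonized interval comes within $C\varepsilon$ of $\psi(P^\circ)$ with probability at least $1-\alpha-C\varepsilon$. Apply this to two neighbors whose values of $\psi$ differ by nearly $W$. Since $W\le2$, we obtain

$$\mathbb E\,\mathrm{length}(\tilde I)\ge(1-2\alpha)W-C\varepsilon .$$ ∎

### A.5 Proof of Theorem 4

Let $m\in\{1,3,4,\dots,\infty\}$ be the index of the claimed limit.

*Upper bound.* Algorithm 1 is symmetric, and a competitor that knows $Q$ can simulate its target sample. So its size is at least $L_N$, and it suffices to bound that size.

Fix realizations with $\pi_{P_K}\to\pi$, and let $P^\circ$ be any sequence of neighbors. We show that every weak limit point of $\pi_{P^\circ}$ lies in $\mathcal P_m$. Lemmas 9(a) and 8(b), applied to the minimizer defining $L^{(m)}$, then give the upper bound.

If $\beta>3/2$, the claim follows from $\bar s(P^\circ)\to\int s\,d\pi$.

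If $\beta<1$, then $(R-1)r/K\to\infty$. Hence $h(P_K)$ and $h(P^\circ)$ tend to $\pi$. The probability measure $\pi_{P^\circ}$ dominates $h(P^\circ)$, so it also tends to $\pi$.

Now let $1\le\beta<3/2$. Put $\Lambda=Rr$, so that $\Lambda/K\to0$. Define a measure on pairs $(\rho,s)$ by

$$\sigma=\sum_xp_x^\circ e^{-\Lambda p^\circ_x}\,\delta_{(Kp_x^\circ,\,s_x^\circ)}.$$

For $j=|\mathbf j|$,

$$R^jM_{\mathbf j}(P^\circ)=\frac{\Lambda^j}{K^{j-1}\,\mathbf j!}\int\rho^{j-1}s^{\mathbf j}\,d\sigma .$$

The square root of this quantity is within $2\varepsilon R^{j/2}$ of its value at $P_K$, and this bound is a power of $\log N$. For each fixed $j\le m$, however, $\Lambda^j/K^{j-1}$ exceeds a positive power of $N$. Therefore

$$\int\rho^{j-1}s^{\mathbf j}\,d\sigma\to\int s^{\mathbf j}\,d\pi,\qquad1\le|\mathbf j|\le m .$$

Summing with multinomial coefficients gives $\int\rho^{j-1}d\sigma\to1$. The cases $j=1,2,3$ give $\int(\rho-1)^2d\sigma\to0$. It follows that

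$$\int|\rho^{j-1}-1|\,d\sigma=\int(\rho^{j-1}-1)\,d\sigma+2\int(1-\rho^{j-1})_+\,d\sigma\to0 .$$

The $s$-marginal of $\sigma$ is dominated by $\pi_{P^\circ}$ and has mass tending to one. Thus $\int s^{\mathbf j}d\pi_{P^\circ}\to\int s^{\mathbf j}d\pi$ for all $|\mathbf j|\le m$, as required.

*Lower bound.* We use two facts about random populations.

(i) If local laws are drawn independently from $\pi'$ at a growing number of equally likely levels, then

$$\sup_c|\Phi_c(\pi_{P'},Q)-\Phi_c(\pi',Q)|\to0$$

in probability. This follows from the law of large numbers, since the integrands are uniformly Lipschitz in $(c,u)$.

(ii) Suppose the masses are deterministic, $N\max_xp_x\to0$, and the local laws are independent. Let $\bar\mu$ be the expected fingerprint at rate $2N$, averaged over the local laws. Given the population, the fingerprint law is then within $o_{\mathbb P}(1)$ of $\mathrm{Poi}(\bar\mu)$ in total variation. Indeed, in Lemma 6,

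$$\mathbb E(\Delta_1+\Delta_2)\le2\sum_{j\ge1}(2kN\max_xp_x)^j\to0 .$$

It suffices to argue along subsequences on which (i) holds almost surely for $P_K$, and (ii) does too when $\beta>1$. Fix such a realization. Take competitors within $o(1)$ of $L_N(P_K,Q)$, and Poissonize them at rate $2N$, which changes their sizes by $o(1)$. Let $c$ be any limit point of their inclusion functions at $P_K$. We show that $\Phi_c(\pi',Q)\ge1-\alpha$ for each $\pi'\in\mathcal P_m$, so that $|c|_Q\ge L^{(m)}$.

For $\beta\le1$, this follows from (3) and (i).

For $\beta>1$, we construct random populations $P'$ that satisfy the conclusions of (i) and (ii), and whose averaged fingerprint $\bar\mu'$ satisfies $\|\bar\mu'-\bar\mu\|_1\to0$. Suitable realizations of $P'$ then have fingerprint laws within $o(1)$ of those of $P_K$. Their inclusion functions also tend to $c$, and (3) gives the claim.

For $3\le m<\infty$, let $P'$ have $K$ equally likely levels drawn from $\pi'$. Then $\bar\mu'_{\mathbf j}=\bar\mu_{\mathbf j}$ for $|\mathbf j|\le m$. The remaining coordinates of each vector sum to at most $K(2N/K)^{m+1}$, which tends to zero because $\beta>1+1/m$.

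For $\beta>3/2$, put $K_1=\lceil K/\log^2N\rceil$ and $\delta=\sqrt{K_1/K}$. Let $P'$ consist of two groups:

- $K_1$ levels of mass $\delta/K_1$, with local laws drawn from $\pi$;
- $N^3$ levels of mass $(1-\delta)/N^3$, with local laws drawn from $\pi'$.

The conclusion of (i) holds because $\delta\to0$ and $\pi(v)=\pi'(v)$ for all $v$.

Write $\lambda_x=2Np_x$, and expand $e^{-\lambda_x}(\lambda_xs_x)^{\mathbf j}/\mathbf j!$ to second order in $\lambda_x$. The first-order terms of $\bar\mu$ and $\bar\mu'$ agree, since $\pi$ and $\pi'$ have the same mean. The second-order terms of the first group equal those of $P_K$, since both have $\sum_x\lambda_x^2=4N^2/K$ and local laws from $\pi$. All remaining terms have total $\ell_1$ norm $O\{1/N+N^3/(\delta K^2)\}=o(1)$. ∎

### A.6 Proof of Theorem 5

Here local laws are laws of $(V,A,Y)$, and $k_0=|\mathcal V||\mathcal A||\mathcal Y|$. Partition $\mathcal M$ into $k_*$ cells of $\ell_1$ diameter at most $\varepsilon$. A summary $b$ assigns to each level $x$ a cell with the same value of $v$. Let $\pi_P^b$ be the spectrum obtained by merging levels with the same summary, and put

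$$L^*(\pi)=\min\{|c|_Q:c\in\mathcal C,\ \Phi_c(\pi,Q)\ge1-\alpha\}.$$

For spectra with $V$-marginal $P(v)$, Lemma 9(b) and (1) give

$$|L^*(\pi)-L^*(\pi')|\le\frac{\|\pi-\pi'\|_{\rm BL}}{\alpha\eta^2}. \tag{8}$$

*Reduction to $L^*(\pi_P^b)$.* With known propensity scores, $\phi_c$ is convex in $s$ for each fixed $v$. For a neighbor $P^\circ$, Jensen's inequality, Lemma 9(b) and (2) give

$$\Psi_c(\pi_{P^\circ})\ge\Psi_c(\pi^b_{P^\circ})\ge\Psi_c(\pi_P^b)-6\varepsilon/\eta^2 .$$

By (5) and Lemma 8(b), Algorithm 1 with summary $b$ has size at most $L^*(\pi_P^b)+C\varepsilon/(\alpha\eta^2)$. It remains to find a learner $\hat b$ such that, for every $P$ in the theorem,

$$\mathbb EL^*(\pi_P^{\hat b})-\mathrm{size}(\tilde C;P,Q)\le\frac{6\varepsilon}{\alpha\eta^2}. \tag{9}$$

*A learner for each prior.* Draw $P$ from a finitely supported prior on these populations, and then draw observations $O_1,O_2,\dots$. The conditional entropies

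$$H_i=H(Y_{i+1}\mid X_{i+1},A_{i+1},O_{1:i})$$

are nonincreasing and lie in $[0,\log|\mathcal Y|]$. By telescoping over blocks of length $n$, some $i\le n^2\log|\mathcal Y|/\varepsilon^2$ satisfies $H_i-H_{i+n}\le\varepsilon^2/n$.

Let $\tilde s_x\in\mathcal M$ be the conditional law of $(V,A,Y)_{i+1}$ given $O_{1:i}$ and $X_{i+1}=x$, chosen arbitrarily where it is undefined. Let $\hat b(x)$ be the cell containing $\tilde s_x$. Let $P'$ have the masses of $P$ and the local laws $\tilde s_x$.

Compare two experiments. Both reveal $O_{1:i}$, and then $n$ further units are drawn from $P$ in the first and from $P'$ in the second. The joint law of $O_{1:i}$ and the new covariates and treatments is the same in both. By the entropy chain rule, the Kullback–Leibler divergence of the first experiment from the second is at most

$$n(H_i-H_{i+n-1})\le\varepsilon^2 .$$

Their total variation distance is therefore at most $\varepsilon$. Since $\tilde C$ is valid at $P'$,

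$$\mathbb EL^*(\pi_{P'})\le\mathbb E\,\mathrm{size}(\tilde C;P',Q)\le\mathbb E\,\mathrm{size}(\tilde C;P,Q)+\varepsilon . \tag{10}$$

Next define the calibration error

$$D=\sum_{\text{cells }\ell}\Big\|\sum_{x:\hat b(x)=\ell}p_x(s_x-\tilde s_x)\Big\|_1 .$$

Its empirical version from the $n$ further units lies in $[0,2]$. In the first experiment it estimates $D$, and in the second it estimates zero. In both, its mean absolute error is at most $\sqrt{2k_0k_*/n}$. Taking $n_*=2k_0k_*/\varepsilon^2$, we obtain $\mathbb ED\le4\varepsilon$.

Moving each $\tilde s_x$ to its cell average, and then to the merged local law under $P$, shows that $\|\pi_{P'}-\pi_P^{\hat b}\|_{\rm BL}\le\varepsilon+D$. With (8) and (10), this proves (9) on average over the prior.

*One learner for all populations.* The set of summaries is compact in the product topology, and there are countably many possible training samples. So randomized learners form a compact convex set. For each $P$, the left side of (9) is affine in the learner. It is also continuous, by (2), (8) and dominated convergence. It extends affinely to finitely supported priors. The minimax theorem of Fan (1953) therefore allows the minimum over learners and the supremum over priors to be exchanged. This gives a single learner that satisfies (9) for every $P$ in the theorem. ∎
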